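# WEIGHTED MULTIPLE CESÀRO SEQUENCE SPACES: FOUR INDICES ARE NECESSARY AND SUFFICIENT FOR COMPLEMENTED UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix $1<p<\infty$ and consider the Cesàro spaces of real $d$-fold sequences with exponent $p$ and arbitrary strictly positive weights. We show that one of them, $W_d$, contains complemented copies of all the others. For $d\le 3$, the space $W_{d+1}$ is not isomorphic to a complemented subspace of $W_d$, whereas $W_d\cong W_4$ for every $d\ge4$. In fact, $W_4$ contains a complemented copy of $\{x:A|x|\in\ell_p\}$ for every non-negative row-finite matrix $A$ with non-zero columns in $\ell_p$. For $d=2,3$ the negative result extends to $d$-fold Cesàro–Orlicz spaces, provided that the exponents have infimum greater than one and the finitely supported sequences are dense in the underlying Musielak–Orlicz space. We also deduce that neither the block form of $ces_p$ nor the majorant formula for its dual extends to all weighted double Cesàro spaces.

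**KEYWORDS:** Cesàro sequence space; Double sequence; Musielak–Orlicz function; Complemented subspace; Universal space.

**AMS Subject Classification:** 46B45, 46B03, 46B42, 40B05.

## 1. INTRODUCTION, PRELIMINARIES AND NOTATIONS

Throughout, scalars are real, $1<p<\infty$ is fixed, $1/p+1/q=1$ and $[m]=\{1,\dots,m\}$. The *Cesàro sequence space* $ces_p$ is given by the norm
$$\|x\|=\Big(\sum_{n=1}^\infty\Big(\frac1n\sum_{k=1}^n|x_k|\Big)^p\Big)^{1/p}.$$
Its dual was determined by Jagers [6], and Bennett [2] showed that the dual norm is equivalent to
$$\Big(\sum_{n=1}^\infty\sup_{k\ge n}|y_k|^q\Big)^{1/q}.\tag{1.1}$$
The blocking technique of Grosse-Erdmann [5] identifies $ces_p$ and its weighted versions with $\ell_p$-sums of spaces $\ell_1^n$. A weight can therefore produce only two non-zero isomorphism types, $\ell_p$ and $ces_p$. Duality, isomorphic structure and block forms have since been studied for much more general outer spaces by Leśnik and Maligranda [9], by Astashkin, Leśnik and Maligranda [1], and by Kiwerski and Tomaszewski [8]. These works concern a single index or variable.

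Cesàro–Orlicz spaces of double sequences were considered by Oğur and Duyar [11]. Pandoh and Raj [13] allowed, among other things, an arbitrary strictly positive double weight $(u_{nm})$. They obtained completeness and inclusion theorems parallel to those for single sequences. Such a weight need not be a product of two single weights, and Sawyer's work on the two-dimensional Hardy operator [14] shows that this matters for inequalities. We know of no study of its effect on the isomorphic type of the space, and we ask:

*Does a second index produce Banach spaces that one index cannot produce, and does every further index do so again?*

We work with scalar sequences, without the difference operators and $n$-norms of [13]. Write $X\prec Y$ if $X$ is isomorphic to a complemented subspace of $Y$. We shall see that the weighted $d$-fold Cesàro spaces with exponent $p$ have a largest member $W_d$ for this relation, and that
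$$ces_p\cong W_1\prec W_2\prec W_3\prec W_4\cong W_5\cong W_6\cong\cdots ,$$
where none of the three relations $\prec$ can be reversed. Thus, up to complemented embedding, the second, third and fourth indices give new spaces and no later index does. Each $W_d$ is isomorphic to a subspace of $ces_p$, so properties inherited by subspaces, such as type and cotype, do not distinguish them.

The four-index construction uses digit-shifted van der Corput sets and dyadic rectangles. These are familiar from discrepancy theory, and related configurations appear in [12]. A different change of behaviour between dimensions three and four, for the number of incidences between points and orthants, is described in [4]. We use no result from these two papers.

A *sequence lattice* on a countable set is a Banach space of real functions on that set in which the unit vectors form a 1-unconditional basis. Its dual is identified with a solid space of functions through $\langle x,y\rangle=\sum_v x(v)y(v)$. A sequence lattice is *$\rho$-convex* if there is a constant $\kappa$ such that
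$$\Big\|\Big(\sum_i|F_i|^\rho\Big)^{1/\rho}\Big\|\le\kappa\Big(\sum_i\|F_i\|^\rho\Big)^{1/\rho}$$
for all finite families $(F_i)$. If $X$ is a sequence lattice on $I$, then $X(\ell_1^N)$ is the lattice on $I\times[N]$ with norm $\|(\sum_a|x_{ia}|)_i\|_X$.

We write $X\prec_KY$ if there are operators $S:X\to Y$ and $P:Y\to X$ with $PS=\mathrm{Id}$ and $\|S\|\|P\|\le K$. We use two classical facts.

- *Pełczyński's decomposition principle* [10]: if $X\prec W\prec X$ and $W\cong\ell_p(W)$, then $X\cong W$.
- *Khintchine's inequality* [15]: $(\sum a_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\pm a_i|$ for independent uniform signs.

## 2. THE SPACES OF MULTIPLE SEQUENCES

Order $\mathbb R^d$ coordinatewise. For $v,s\in\mathbb N^d$ and a $d$-fold sequence $x$, put
$$Q_v=\{s\in\mathbb N^d:s\ge v\},\qquad (Hx)(s)=\sum_{v\le s}|x(v)|.$$
For a sequence lattice $E$ on $\mathbb N^d$, define
$$Ces^{(d)}[E]=\{x:Hx\in E\},\qquad\|x\|=\|Hx\|_E.$$
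By dominated convergence in $E$, this is a sequence lattice on $V=\{v:1_{Q_v}\in E\}$. Two special cases concern us. In both, $u=(u_s)$ is a strictly positive weight on $\mathbb N^d$.

(i) If $E=L_p(\mu)$ with $\mu(s)=u_s(s_1\cdots s_d)^{-p}$, we obtain the *weighted $d$-fold Cesàro space* $Ces_p^{(d)}(u)$, with
$$\|x\|^p=\sum_su_s\Big(\frac1{s_1\cdots s_d}\sum_{v\le s}|x(v)|\Big)^p.$$

(ii) Let $M_s$ be Orlicz functions and $p_s\ge1$. Let $E$ be the Musielak–Orlicz space, with the Luxemburg norm, of the functions
$$\Phi_s(t)=u_s\big[M_s\big(t/(s_1\cdots s_d)\big)\big]^{p_s}.$$
We assume that the finitely supported sequences are dense in $E$, as they are under the $\Delta_2$-condition. Then $Ces^{(d)}[E]$ is a *$d$-fold Cesàro–Orlicz space*. For $d=2$ this is the scalar, difference-free form of the space in [13].

Call a finite or countable non-negative matrix $A$ *admissible* if each row is finitely supported and each column is a non-zero element of $\ell_p$. Put $\ell_p[A]=\{x:A|x|\in\ell_p\}$, with norm $\|A|x|\|_p$. The space $Ces_p^{(d)}(u)$ has this form, with $A_{sv}=\mu(s)^{1/p}1_{\{v\le s\}}$ for $v\in V$.

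We also need finite models. Take a finite set of *corners*, a finite set of *sites* with masses $\mu(s)>0$, and an incidence relation in which each corner is incident to some site. The associated *incidence space* consists of the functions on the corners, with
$$\|x\|^p=\sum_s\mu(s)\Big(\sum_{v\text{ incident to }s}|x(v)|\Big)^p.$$
It is a *$d$-block* if the corners and sites can be placed in $\mathbb R^d$, with repetitions allowed, so that incidence means $v\le s$. In such a placement, $\infty$ stands for a number larger than all other coordinates.

There are only countably many $d$-blocks with rational masses. **Let $W_d$ be their $\ell_p$-sum, each block being repeated infinitely often.** Then $W_d\cong\ell_p(W_d)$ and $W_d\prec W_{d+1}$. By approximating the masses, $B\prec_2W_d$ for every $\ell_p$-sum $B$ of countably many $d$-blocks.

The first lemma is a gliding-hump argument in the manner of [7].

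**Lemma 2.1.** *If $A$ is admissible, then $\ell_p[A]$ is isomorphic to an $\ell_p$-sum of spaces $\ell_p[A_n]$, where the $A_n$ are finite admissible submatrices of $A$.*

*Proof.* Choose alternately increasing finite sets $C_n$ of columns and $R_n$ of rows, exhausting all columns and rows, such that:

- $\|1_{R_n^c}A|x|\|_p\le2^{-n}\|x\|$ whenever $x$ is supported in $C_n$;
- the rows in $R_n$ are supported in $C_{n+1}$.

Put $C_0=R_0=R_{-1}=\emptyset$. Let $A_n$ have columns $C_n\setminus C_{n-1}$ and rows $R_n\setminus R_{n-2}$, and let $x_n$ be the restriction of $x$ to these columns. Since $A|x_n|$ vanishes on $R_{n-2}$, we have $\frac12\|x_n\|\le\|A_n|x_n|\|_p\le\|x_n\|$.

Non-negativity gives $\sum\|x_n\|^p\le\|x\|^p$. Each row belongs to at most two of the $A_n$, so
$$\|x\|\le2\Big(\sum\|x_n\|^p\Big)^{1/p}+\sum2^{-n}\|x_n\|\le3\Big(\sum\|x_n\|^p\Big)^{1/p}.\qquad\square$$

**Lemma 2.2.** *Let the corners of an incidence space $B$ be partitioned into classes $\mathcal C_i$, and its sites into classes $\mathcal S_t$. Suppose that, for all $t$ and $i$:*

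- *the sites of $\mathcal S_t$ have equal masses, with sum $w_t$;*
- *each site of $\mathcal S_t$ is incident to exactly $n_{ti}$ corners of $\mathcal C_i$;*
- *all corners of $\mathcal C_i$ are incident to the same number of sites of $\mathcal S_t$.*

*Then the lattice $X$ with $\|x\|^p=\sum_tw_t(\sum_in_{ti}|x_i|)^p$ satisfies $X\prec_1B$. If $B$ is a $d$-block, then $X(\ell_1^N)\prec_2W_d$ for every $N$.*

*Proof.* Let $Sx$ equal $x_i$ on $\mathcal C_i$, and let $(Pz)_i$ be the mean of $z$ on $\mathcal C_i$. Then $S$ is an isometry and $PS=\mathrm{Id}$. The mean over $s\in\mathcal S_t$ of $\sum_{v\text{ incident to }s}|z(v)|$ equals $\sum_in_{ti}(P|z|)_i$. Hence $\|P\|\le1$ by Jensen's inequality. For the last assertion, repeat every class $\mathcal C_i$ a total of $N$ times. $\square$

The next lemma replaces arbitrary operators by positive ones. The use of square functions for such purposes is standard in the study of unconditional bases; compare [3].

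**Lemma 2.3.** *Let $X$ be a sequence lattice on a finite set $I$, and let $Y$ be a sequence lattice with $X(\ell_1^N)\prec_{K_0}Y$ for all $N$. Then there are finitely supported non-negative $f_i\in Y$ and $g_i\in Y^*$ such that, with $K=4K_0$,*
$$\langle f_i,g_i\rangle=1,\qquad\Big\|\sum x_if_i\Big\|\le\|x\|_X,\qquad\Big\|\sum y_ig_i\Big\|\le K\|y\|_{X^*}.\tag{2.1}$$

*Proof.* Choose $\delta>0$, and then $N$, so that
$$|I|K_0\big(\sqrt{2\delta}+|I|/(\delta N)\big)<\tfrac12.\tag{2.2}$$
Take $S,P$ for $X(\ell_1^N)$ with $\|S\|\le1$ and $\|P\|\le K_0$. Put $f_{ia}=|Se_{ia}|$, $g_{ia}=|P^*e_{ia}^*|$ and $h_i=\sum_af_{ia}$. Since $\|e_i\|\|e_i^*\|=1$, we have $1\le\langle f_{ia},g_{ia}\rangle\le K_0$. Also $\|h_i\|\le N\|e_i\|$, and Khintchine's inequality, applied coordinatewise, gives $\|(\sum_ag_{ia}^2)^{1/2}\|\le\sqrt2K_0\|e_i^*\|$.

Let $B_{ia}=\{f_{ia}>\delta h_i\}$. Then $\sum_af_{ia}^21_{B_{ia}^c}\le\delta h_i^2$, so the Cauchy–Schwarz inequality yields
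$$\frac1N\sum_a\langle f_{ia}1_{B_{ia}^c},g_{ia}\rangle\le\frac{\sqrt\delta}N\Big\langle h_i,\Big(\sum_ag_{ia}^2\Big)^{1/2}\Big\rangle\le\sqrt{2\delta}\,K_0 .$$
For fixed $i$, each point belongs to at most $1/\delta$ of the sets $B_{ia}$.

Choose $a(i)\in[N]$ independently and uniformly, and form the disjoint sets
$$D_i=B_{i,a(i)}\setminus\bigcup_{j\ne i}B_{j,a(j)}.$$
The expectation of $\sum_i\langle f_{i,a(i)}1_{D_i^c},g_{i,a(i)}\rangle$ is at most the left side of (2.2). Hence, for some choice, all the numbers $c_i=\langle f_{i,a(i)}1_{D_i},g_{i,a(i)}\rangle$ exceed $1/2$. Shrink the $D_i$ to finite sets for which this remains true, and put
$$f_i=2^{-1/2}f_{i,a(i)}1_{D_i},\qquad g_i=2^{1/2}c_i^{-1}g_{i,a(i)}1_{D_i}.$$
By disjointness and Khintchine's inequality,
$$\Big|\sum x_if_i\Big|\le\mathbb E\Big|S\sum\pm x_ie_{i,a(i)}\Big|,\qquad\Big|\sum y_ig_i\Big|\le4\,\mathbb E\Big|P^*\sum\pm y_ie^*_{i,a(i)}\Big|.$$
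Taking norms gives (2.1). $\square$

**Lemma 2.4.** *If $g$ is a non-zero positive functional on $Y=Ces^{(d)}[E]$, then there is $0\le\sigma\in E^*$ with $\|\sigma\|\le\|g\|$ and $g(v)\le\sigma(Q_v):=\sum_{s\ge v}\sigma(s)$ for all $v\in V$.*

*Proof.* Consider the set of $F\in E$ such that $F\ge Hx$ for some $0\le x\in Y$ with $\langle x,g\rangle=1$. It is convex and misses the open ball of radius $1/\|g\|$ about the origin. By the Hahn–Banach theorem, some $\sigma$ of norm $\|g\|$ is at least $1$ on this set. The set is stable under addition of positive elements, so $\sigma\ge0$. When $g(v)>0$, take $F=1_{Q_v}/g(v)$. $\square$

The last lemma is the blocking technique of [5], applied in each coordinate. It shows that product weights give nothing new.

**Lemma 2.5.** *If $u$ is a product of $d$ single weights and $Ces_p^{(d)}(u)\ne\{0\}$, then this space is isomorphic to $(\bigoplus_k\ell_1^{n_k})_p$ for some sequence $(n_k)$, and hence to $\ell_p$ or to $ces_p$.*

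*Proof.* Here $\mu=\mu_1\otimes\cdots\otimes\mu_d$. The factors are finite because the space is non-zero, and we may normalize them to be probabilities. For $k\in\mathbb Z_{\ge0}^d$, write $|k|=\sum k_j$ and put
$$I_k=\{v:2^{-k_j-1}<\mu_j([v_j,\infty))\le2^{-k_j}\text{ for all }j\},\qquad a_k=2^{-|k|/p}\sum_{v\in I_k}|x(v)|.$$
The $I_k$ are finite boxes, and
$$2^{-d}\sum_ka_k^p\le\sum_k\|x1_{I_k}\|^p\le\|x\|^p\le\sum_k\Big(\sum_{l\le k}2^{-|k-l|/p}a_l\Big)^p.$$
Young's inequality bounds the right side by a constant times $\sum a_k^p$, which gives the block form. Bounded block sizes give $\ell_p$. By Pełczyński's principle, all unbounded sequences of sizes give the same space, and $ces_p$ is of this kind. $\square$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $d\ge1$. Then $Ces_p^{(d)}(u)\prec W_d$ for every weight $u$, and $Ces_p^{(d)}(u)\cong W_d$ for some strictly positive weight $u$.*

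*Proof.* The first assertion follows from Lemma 2.1, since the finite submatrices in question define $d$-blocks.

Enumerate the summands of $W_d$ as $B_1,B_2,\dots$. In a placement of $B_n$, merge coincident sites and decrease the coordinates of the corners slightly to make the corners distinct. This does not change the norm. After an increasing relabelling of each coordinate, $B_n$ lies in $\mathbb N^d\cap(N_{n-1},N_n]^d$, where $0=N_0<N_1<\cdots$. Let $\mu_n$ be its mass distribution.

Choose $\eta_n>0$ with $\eta_n\|x\|_1^p\le2^{-np}\|x\|_{B_n}^p$ on $B_n$. Choose $\varepsilon_n>0$ decreasing sufficiently fast, and then a strictly positive measure $\mu_0$ on $\mathbb N^d$, so that for every $n$
$$\sum_{k>n}\varepsilon_k\mu_k(\mathbb N^d)\le\frac{\varepsilon_n\eta_n}2,\qquad\mu_0\big((N_{n-1},\infty)^d\big)\le\frac{\varepsilon_n\eta_n}2 .$$
The choice of $\mu_0$ is possible because each point lies in only finitely many of these orthants. Let $u$ correspond to $\mu=\mu_0+\sum\varepsilon_n\mu_n$.

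Let $x_n$ be supported on the corners of $B_n$, and put $a_n=\varepsilon_n^{1/p}\|x_n\|_{B_n}$. The function $Hx_n$ is bounded by $\|x_n\|_1$ and supported in $(N_{n-1},\infty)^d$. It therefore has norm $a_n$ in $L_p(\varepsilon_n\mu_n)$ and norm at most $2^{-n}a_n$ in $L_p(\mu-\varepsilon_n\mu_n)$. Consequently
$$\|(a_n)\|_p\le\Big\|\sum x_n\Big\|\le\|(a_n)\|_p+\sum2^{-n}a_n\le2\|(a_n)\|_p .$$
Thus $W_d$ is isomorphic to a coordinate subspace of $Ces_p^{(d)}(u)$, which is complemented. Pełczyński's principle completes the proof. $\square$

In particular, $W_1\cong ces_p$ by Lemma 2.5.

**Theorem 3.2.** *For every admissible matrix $A$ we have $\ell_p[A]\prec W_4$. Consequently $W_d\cong W_4$ for all $d\ge4$.*

*Proof.* By Lemma 2.1 it suffices to show that, for finite $A$, we have $\ell_p[A]\prec_2B$ for some 4-block $B$. Changing the entries by factors between $1$ and $2$ and rescaling, we may assume that they are integers not exceeding some $n$. Replace each entry $A_{ti}$ by an $n\times n$ circulant zero–one matrix with $A_{ti}$ ones in each row. By Lemma 2.2, it remains to prove that $\ell_p[A]\prec_1B$ for some 4-block when $A$ is a zero–one matrix.

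Let the rows of $A$ be indexed by $[m]$, and add binary digits modulo $2$.

- The class $\mathcal C_i$ consists of the pairs $(\xi,\eta)\in\{0,1\}^m\times\{0,1\}^m$ with $\xi_l+\eta_l=A_{li}$ for all $l$.
- The class $\mathcal S_t$ consists of the strings $(\xi_1,\dots,\xi_t;\eta_t,\dots,\eta_m)$ with $\xi_t+\eta_t=1$. There are $2^m$ of them, and each has mass $2^{-m}$.

A corner is incident to a site if it extends that string.

If $A_{ti}=0$, there are no incidences between $\mathcal C_i$ and $\mathcal S_t$. If $A_{ti}=1$, each corner of $\mathcal C_i$ restricts to exactly one site of $\mathcal S_t$. Each site of $\mathcal S_t$ also has exactly one extension in $\mathcal C_i$, because for $l\ne t$ it specifies exactly one of $\xi_l,\eta_l$. Hence Lemma 2.2 applies with $w_t=1$ and $n_{ti}=A_{ti}$.

To see that this incidence space is a 4-block, put $\alpha=\sum2^{-l}\xi_l$ and $\beta=\sum2^l\eta_l$. The pairs extending a given site are precisely those for which $(\alpha,\beta)$ lies in a certain rectangle $[\alpha^-,\alpha^+]\times[\beta^-,\beta^+]$. Place the corner at $(\alpha,-\alpha,\beta,-\beta)$ and the site at $(\alpha^+,-\alpha^-,\beta^+,-\beta^-)$.

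Finally, for $d\ge4$, Theorem 3.1 and the first assertion give $W_d\prec W_4\prec W_d$. Hence $W_d\cong W_4$. $\square$

We now show that none of the first four indices is superfluous. Say that a sequence lattice $Y$ has a *dual of maximal type* if there are a measure $\nu$ and non-negative functions $k_v\in L_q(\nu)$ such that, on finitely supported $y$, the norm of $Y^*$ is equivalent to
$$\|Ty\|_{L_q(\nu)},\qquad\text{where } Ty=\max_vk_v|y(v)|.$$
Formula (1.1) is of this kind, and so is the dual norm of every space $(\bigoplus\ell_1^{n_k})_p$.

**Theorem 3.3.** *If $Y$ has a dual of maximal type, then $W_2\not\prec Y$. In particular, $W_2\not\prec W_1$.*

*Proof.* Fix $L\in\mathbb N$. For $b\in[L]$ put $m_b=2^{\lfloor bq\rfloor}$; these are distinct powers of two. Let $m=m_L$, and let $X$ be the lattice on $[m]\times[L]$ with
$$\|x\|^p=\sum_a\Big(\sum_b|x_{ab}|\Big)^p+\Big(\sum_{a,b}2^{-b}|x_{ab}|\Big)^p.$$

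We first realize $X$ in the plane. Take sites $(w,-w)$ for $w\in[m2^L]$, each of mass $2^{-L}$, and divide them into $m$ consecutive runs $\mathcal S_a$ of length $2^L$. Add one site $(\infty,\infty)$ of mass $2^{-Lp}$. A corner $(w_1,-w_2)$ lies below $(w,-w)$ exactly when $w\in[w_1,w_2]$. Let $\mathcal C_{ab}$ consist of the corners given by the $2^{L-b}$ intervals of length $2^b$ that partition $\mathcal S_a$. Lemma 2.2 gives $X(\ell_1^N)\prec_2W_2$ for all $N$.

Suppose that $W_2\prec Y$. Lemma 2.3 provides $f_{ab},g_{ab}$ satisfying (2.1), with $K$ independent of $L$. Normalize $T$ so that $\|y\|_{Y^*}\le\|Ty\|_q$, and put
$$\gamma_{ab}=(Tg_{ab})^q,\qquad\Gamma_a=\max_b\gamma_{ab},\qquad\Gamma=\max_{a,b}2^{-bq}\gamma_{ab}.$$
The functionals $\sum_bx_{ab}$ and $\sum_{a,b}2^{-b}x_{ab}$ have norm at most one on $X$. Thus, for a constant $D$ independent of $L$,
$$\int\Gamma_a\,d\nu\le D,\qquad\int\Gamma\,d\nu\le D,\qquad\gamma_{ab}\le\min(\Gamma_a,2m_b\Gamma).\tag{3.1}$$

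Let $J\subset[m]$ have $m_b$ elements. Then $\|1_{J\times\{b\}}\|_X^p=m_b+2^{-bp}m_b^p\le2m_b$, and so
$$m_b\le\Big\langle\sum_{a\in J}f_{ab},\max_{a\in J}g_{ab}\Big\rangle\le(2m_b)^{1/p}\Big(\int\max_{a\in J}\gamma_{ab}\,d\nu\Big)^{1/q}.$$
The last integral is therefore at least $2^{1-q}m_b$.

Put $\varepsilon=2^{-q}/D$ and $\gamma_{ab}^*=\gamma_{ab}1_{\{\gamma_{ab}>\varepsilon m_b\Gamma\}}$. Since $\max_{a\in J}\gamma_{ab}\le\varepsilon m_b\Gamma+\sum_{a\in J}\gamma^*_{ab}$, we get $\sum_{a\in J}\int\gamma_{ab}^*\,d\nu\ge2^{-q}m_b$. Summing over a partition of $[m]$ into such sets $J$, and then over $b$, gives
$$\sum_{a,b}\int\gamma^*_{ab}\,d\nu\ge2^{-q}mL.$$

On the other hand, wherever $\gamma^*_{ab}\ne0$, (3.1) gives $\gamma_{ab}^*\le2m_b\Gamma<2\Gamma_a/\varepsilon$. As the $m_b$ are distinct powers of two, $\sum_b\gamma^*_{ab}\le4\Gamma_a/\varepsilon$. Hence $2^{-q}L\le4D/\varepsilon$, which is false for large $L$. $\square$

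**Theorem 3.4.** *Let $d\in\{2,3\}$, and let $E$ be a sequence lattice on $\mathbb N^d$ which is $\rho$-convex for some $1<\rho<\infty$. Then $W_{d+1}\not\prec Ces^{(d)}[E]$. In particular, $W_3\not\prec W_2$ and $W_4\not\prec W_3$.*

*Proof.* We test against a lattice whose norm measures the $d$ marginals of an array. A complemented copy of it will produce $d$ random points in a random orthant, and we shall exclude every possible relative position of these points.

**Step I: the test lattice.** Call the elements of $[d]\times[m]$ *colours*. An index $i\in[m]^d$ has the $d$ colours $t_j=(j,i_j)$, and we write $t\in i$ if $t$ is one of them. Let $Z_m$ be the lattice on $[m]^d$ with
$$\|x\|^p=\sum_t\Big(\sum_{i\ni t}|x_i|\Big)^p.$$
We claim that $Z_m(\ell_1^N)\prec_4W_{d+1}$ for all $m$ and $N$. For $d=3$ this follows from the zero–one case in the proof of Theorem 3.2.

For $d=2$, take sites $(w,-w,\infty)$ for $w\in[m2^m]$, each of mass $2^{-m}$, in $m$ consecutive runs $\mathcal S_a$ of length $2^m$. Add the sites $(\infty,\infty,c)$ of mass $2^{-cp}$, for $c\in[m]$. Let $\mathcal C_{ab}$ consist of the corners $(w_1,-w_2,b)$, where $[w_1,w_2]$ ranges over the $2^b$ equal intervals that partition $\mathcal S_a$. Lemma 2.2 produces the norm
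$$\Big(\sum_a\Big(\sum_b|x_{ab}|\Big)^p+\sum_c\Big(\sum_{b\le c}2^{b-c}\sum_a|x_{ab}|\Big)^p\Big)^{1/p}.$$
By Young's inequality it lies between $\|x\|_{Z_m}$ and $2\|x\|_{Z_m}$. This proves the claim.

**Step II: a random sample.** Suppose that $W_{d+1}\prec Ces^{(d)}[E]$. For every $m$, Lemma 2.3 gives $f_i,g_i$ satisfying (2.1) for $X=Z_m$, with $K$ independent of $m$. All limits below are taken as $m\to\infty$. Put
$$F_i=Hf_i,\qquad\overline F_t=m^{1-d}\sum_{i\ni t}F_i,\qquad\overline F=m^{-d}\sum_iF_i .$$
By (2.1),
$$\|F_i\|_E\le d,\qquad\|\overline F\|_E\le d\,m^{-1/q}\to0,\qquad\Big\|\sum_{i\ni t}g_i\Big\|\le K.$$
Lemma 2.4 gives $0\le\sigma_t\in E^*$ with $\|\sigma_t\|\le K$ such that
$$\varphi_t(v):=\sigma_t(Q_v)\ge g_i(v)\qquad(t\in i,\ v\in V).$$

Define a random sample $\omega=(i,v,s^1,\dots,s^d)$ as follows. Choose $(i,v)$ with probability $m^{-d}f_i(v)g_i(v)$. Given $(i,v)$, choose the points $s^j\in Q_v$ independently, with laws $\sigma_{t_j}1_{Q_v}/\varphi_{t_j}(v)$. Then
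$$\mathbb P(i,v,s^j=s)\le m^{-d}f_i(v)1_{\{v\le s\}}\sigma_{t_j}(s).\tag{3.2}$$
Moreover, for any random colour $\tau$ independent of $\omega$,
$$\mathbb E\frac{\varphi_\tau(v)}{g_i(v)}\le\mathbb E\langle\overline F,\sigma_\tau\rangle\to0,\qquad\mathbb E\frac{\varphi_{t_j}(v)}{g_i(v)}\le m^{-d}\sum_i\langle F_i,\sigma_{t_j}\rangle\le dK.\tag{3.3}$$

Write $\xi_j=(t_j,s^j)$. To each value of $\xi_j$ that has positive probability, attach the number
$$r(t,s)=m\,\mathbb P(\xi_j=(t,s))/\sigma_t(s).$$
Let $\mathbb P_j$ be the law of two samples $\omega,\omega'$ which have the same value of $\xi_j$ and are conditionally independent given this value. Primes mark the components of $\omega'$. For every event $\mathcal A$ and every real function $h$ of the sample, symmetry and Jensen's inequality give
$$\mathbb P_j\big(\omega\in\mathcal A,\ h(\omega')\le h(\omega)\big)\ge\tfrac12\mathbb P_j(\omega,\omega'\in\mathcal A)\ge\tfrac12\mathbb P(\mathcal A)^2.\tag{3.4}$$
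In Steps III–VI, $j$ and $l$ are arbitrary distinct elements of $[d]$.

**Step III:** *Let $\tau$ be uniform on $\{l\}\times[m]$ and independent of $\omega'$. If sets $\mathcal D=\mathcal D_m$ satisfy $\mathbb P((\omega',\tau)\in\mathcal D)\to0$, then $\mathbb P_j((\omega',t_l)\in\mathcal D)\to0$.*

Fix $\lambda>1$. For a value $\xi=(t,s)$ of $\xi_j$, let $\Lambda_\xi$ be the set of values of $t_l$ whose conditional probability given $\xi_j=\xi$ exceeds $\lambda/m$. Then $|\Lambda_\xi|\le m/\lambda$. By (3.2) and Hölder's inequality,
$$\mathbb P(\xi_j=\xi,\ t_l\in\Lambda_\xi)\le\frac{\sigma_t(s)}m\,\lambda^{1/\rho-1}\Big(m^{1-d}\sum_{i\ni t}F_i(s)^\rho\Big)^{1/\rho}.$$
By $\rho$-convexity, the last factor has norm at most $\kappa d$ in $E$. Summation over $\xi$ gives $\mathbb P(t_l\in\Lambda_{\xi_j})\le\kappa dK\lambda^{1/\rho-1}$.

Under $\mathbb P_j$, the law of $t_l$ given $\omega'$ is its law given $\xi_j$. Therefore
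$$\mathbb P_j((\omega',t_l)\in\mathcal D)\le\kappa dK\lambda^{1/\rho-1}+\lambda\,\mathbb P((\omega',\tau)\in\mathcal D).$$
Let $m\to\infty$ and then $\lambda\to\infty$. Note that the assertion applies in particular to events determined by $(\xi_j,t_l)$.

**Step IV:** *$\mathbb P(s^l\ge s^j)\to0$.*

Fix $\eta>0$ and let $\mathcal A=\{\varphi_{t_l}(s^j)\ge\eta g_i(v)\}$. Under $\mathbb P_j$ we have $v'\le s^j$. So if $\omega\in\mathcal A$ and $g_{i'}(v')\le g_i(v)$, then $\varphi_{t_l}(v')\ge\eta g_{i'}(v')$. By (3.3) and Step III, the probability of this last event tends to zero. Hence $\mathbb P(\mathcal A)\to0$ by (3.4).

Outside $\mathcal A$, the conditional probability of $s^l\ge s^j$ given $(i,v,s^j)$ is $\varphi_{t_l}(s^j)/\varphi_{t_l}(v)<\eta$. Since $\eta$ is arbitrary, the assertion follows.

**Step V:** *$\mathbb P_j\big(r(\xi_l)\le r(\xi_j),\ v'\le s^l\big)\to0$.*

By (3.2) and the definition of $r$,
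$$\mathbb P_j(v'\le s^l\mid\omega)\le\overline F_{t_j}(s^l)/r(\xi_j).$$
It is thus enough to show that $\overline F_{t_j}(s^l)/r(\xi_l)\to0$ in probability. If $\tau$ is uniform on $\{j\}\times[m]$ and independent of $\omega$, then
$$\mathbb E\frac{\overline F_\tau(s^l)}{r(\xi_l)}=\mathbb E\frac{\overline F(s^l)}{r(\xi_l)}\le\frac1m\sum_{t\in\{l\}\times[m]}\langle\overline F,\sigma_t\rangle\to0 .$$
Now apply Step III with $j$ and $l$ interchanged.

**Step VI:** *Let $\alpha,\beta$ be distinct coordinates and, if $d=3$, let $\gamma$ be the remaining one. Then*
$$\mathbb P_j\big(s^l\ge v',\ s^l_\alpha\le s^j_\alpha,\ v_\gamma\le v'_\gamma\big)\to0.\tag{3.5}$$
*Here and in the proof, conditions involving $\gamma$ are omitted when $d=2$.*

We begin with a deterministic covering estimate. Fix $\eta>0$, a point $v'\in V$ and two colours $t,t'$. Consider the slabs
$$\Sigma(w,s)=\{z\in Q_{v'}:w_\alpha\le z_\alpha\le s_\alpha\}.$$
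Let $G=G(v',t,t')$ be the set of $s\in Q_{v'}$ that have a *witness*, by which we mean a point $w\in V$ with
$$w\le s,\qquad w_\gamma\le v'_\gamma,\qquad\sigma_{t'}(\Sigma(w,s))\ge\eta\,\varphi_t(w).$$
We claim that
$$\eta\,\sigma_t(G)\le\varphi_{t'}(v').\tag{3.6}$$

Take a finite set $G_0\subset G$. Select $s\in G_0$ with least $\beta$-coordinate, together with a witness $w$. Remove from $G_0$ all points whose $\alpha$-coordinate is at least $w_\alpha$. These include $s$. They all lie in $Q_w$, because their $\beta$-coordinates are at least $s_\beta\ge w_\beta$ and their $\gamma$-coordinates are at least $v'_\gamma\ge w_\gamma$.

Repeat the procedure until no points remain. Every point selected later has $\alpha$-coordinate less than $w_\alpha$, so the selected slabs are disjoint subsets of $Q_{v'}$. Summing over the selected pairs,
$$\eta\,\sigma_t(G_0)\le\sum\eta\,\varphi_t(w)\le\sum\sigma_{t'}(\Sigma(w,s))\le\varphi_{t'}(v').$$
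This proves (3.6).

For $\tau$ as in Step III, (3.6) and (3.3) give
$$\mathbb P\big(s'^{\,j}\in G(v',t'_j,\tau)\big)=\mathbb E\frac{\sigma_{t'_j}(G(v',t'_j,\tau))}{\varphi_{t'_j}(v')}\le\frac1\eta\,\mathbb E\frac{\varphi_\tau(v')}{g_{i'}(v')}\to0 .$$
Since $\xi_j'=\xi_j$, Step III yields $\mathbb P_j(s^j\in G(v',t_j,t_l))\to0$.

Now condition on $(i,v,s^j,\omega')$, and suppose that $s^j\notin G(v',t_j,t_l)$ and $v_\gamma\le v'_\gamma$. The point $v$ is not a witness for $s^j$, so $\sigma_{t_l}(\Sigma(v,s^j))<\eta\varphi_{t_j}(v)$. The event in (3.5) implies $s^l\in\Sigma(v,s^j)$, so its conditional probability is at most $\eta\varphi_{t_j}(v)/g_i(v)$. By (3.3), the upper limit of the probability in (3.5) is at most $\eta dK$. Let $\eta\to0$.

**Step VII: the contradiction.** Call $j$ a *pivot* of a sample if there are $n\ne j$ and a coordinate $\alpha$ such that
$$s^n_\alpha\le s^j_\alpha,\qquad s^n_\beta\ge s^j_\beta\quad\text{for all }\beta\ne\alpha.\tag{3.7}$$
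By Step IV, the points $s^1,\dots,s^d$ are pairwise incomparable with probability tending to one. In that case there are at least two pivots. If $d=2$, both indices are pivots. If $d=3$, one of any two incomparable points exceeds the other in exactly one coordinate, so each of the three pairs of indices contains a pivot.

Given two pivots, denote by $j$ one with the larger value of $r$, and the other by $l$. There are only finitely many possible choices of $j,l,n,\alpha$. Passing to a subsequence of the integers $m$, we may therefore fix them so that the event
$$\mathcal A=\{(3.7)\text{ holds and }r(\xi_l)\le r(\xi_j)\}$$
has probability at least some $c>0$. By (3.4),
$$\mathbb P_j(\omega\in\mathcal A,\ v'_\alpha\le v_\alpha)\ge c^2/2.\tag{3.8}$$
On this event $s^n\ge v'$, since $s^n_\alpha\ge v_\alpha\ge v'_\alpha$ and $s^n_\beta\ge s^j_\beta\ge v'_\beta$ for $\beta\ne\alpha$. Also $s_\alpha^n\le s_\alpha^j$.

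If $d=2$, this contradicts Step VI applied to $j$ and $n$.

If $d=3$, apply Step VI to $j$ and $n$ with both choices of $\gamma\ne\alpha$. Outside a set of probability tending to zero, the event in (3.8) then forces $v'_\gamma<v_\gamma$ for both of these coordinates. Thus $v'\le v\le s^l$, while $r(\xi_l)\le r(\xi_j)$. This contradicts Step V. $\square$

We can now answer the question of Section 1.

**Corollary 3.5.** *Let $1<p<\infty$ and $d\ge1$. Every space $Ces_p^{(d+1)}(u)$ is isomorphic to a complemented subspace of some space $Ces_p^{(d)}(w)$ if and only if $d\ge4$. The spaces $W_1,W_2,W_3,W_4$ are pairwise non-isomorphic, although each is isomorphic to a subspace of each of the others.*

*Proof.* By Theorem 3.1, the first property is equivalent to $W_{d+1}\prec W_d$. Theorems 3.2–3.4 decide when this holds, and they also give the non-isomorphism. For a finite admissible $m\times n$ matrix, the map $x\mapsto(A_{ti}x_i)_{t,i}$ embeds $\ell_p[A]$ isometrically into $\ell_p^m(\ell_1^n)$. Hence every $W_d$ embeds isomorphically into $ces_p\cong W_1$, while $W_1\prec W_d$. $\square$

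**Corollary 3.6.** *For every $1<p<\infty$ there is a strictly positive double weight $u$ such that $Ces_p^{(2)}(u)$ is not isomorphic to a complemented subspace of any space $(\bigoplus\ell_1^{n_k})_p$, and does not have a dual of maximal type.*

*Proof.* Choose $u$ with $Ces_p^{(2)}(u)\cong W_2$. Apply Theorem 3.3, first to $Y=(\bigoplus\ell_1^{n_k})_p$ and then to $Y=Ces_p^{(2)}(u)$. $\square$

**Corollary 3.7.** *Let $d\in\{2,3\}$, and let $Y$ be a $d$-fold Cesàro–Orlicz space as in (ii) of Section 2, so that the finitely supported sequences are dense in $E$. If $\inf_sp_s>1$, then $W_{d+1}\not\prec Y$.*

*Proof.* Put $\rho=\inf p_s$. For an Orlicz function $M$, the right derivative of $M(t^{1/\rho})^\rho$ at $t=\theta^\rho>0$ is $(M(\theta)/\theta)^{\rho-1}M'_+(\theta)$, which is non-decreasing in $\theta$. This function is therefore convex, and so is its power with exponent $p_s/\rho\ge1$. Thus every function $\Phi_s(t^{1/\rho})$ is convex. The triangle inequality for the Luxemburg norm of these functions says that $E$ is $\rho$-convex with constant one, and Theorem 3.4 applies. $\square$

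**Remark 3.8.** These results compare spaces up to complemented embedding. They do not list all isomorphism types for a fixed $d\ge2$, and they do not show that every $d$-fold space is isomorphic to a four-fold one. Corollary 3.7 is not asserted for $d=1$.
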